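# Limits of Robust Decentralized Navigation of Double-Integrator Teams among Unknown Obstacles Using Finite-Memory Sampled-Data Controllers

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to constants in an exponent, how much prior information a team needs to navigate among locally sensed spherical obstacles. We consider $N$ double-integrator agents with bounded inputs in a ball of radius $r_W$ in $\mathbb R^3$. They must avoid collisions and preserve the links of a fixed connected graph. The controller is deterministic, sampled and time-invariant, has $m$ rewritable bits per agent, and must withstand all disturbances up to a sufficiently small bound $\bar w$. Let $B=N(m+\log_2(1/\bar w))$. To solve every instance that has a route of fixed clearance, $\lfloor r_W^3\,2^{-\Theta(B)}\rfloor$ bits of read-only prior information are necessary and sufficient. In particular, the threshold for navigating without prior information is $B=\Theta(\log r_W)$. The lower bound holds even for centralized controllers with exact absolute positions, and the upper bound is attained by a decentralized controller.

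## 1. Introduction

A basic task for a multi-agent system is to reach prescribed positions while avoiding collisions and keeping its communication links. For a single agent in a known sphere world, navigation functions give a feedback solution [2]. For teams, predictive control is a common choice, because it handles input bounds and coupled constraints directly. Recent schemes prove safety under limited sensing [3] or connectivity constraints [4].

Filotheou, Nikou and Dimarogonas [1] pose a strong form of the task. Their obstacles are unknown in advance and are detected at short range. Their Problem 1 asks for decentralized feedback that succeeds from *every* feasible initial condition, despite disturbances. Their Theorem 1, however, assumes that an optimal control problem is feasible at time zero. That problem involves all the obstacles and ends near the goal, so the controller in effect starts with a complete route. We ask how much of this prior knowledge a better design could do without.

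Related questions have been studied for automata. No finite automaton searches all planar mazes [5], and no finite team of automata explores all graphs [6]. Exploring $n$-vertex graphs takes $\Theta(\log n)$ bits [7, 14], or $\Theta(\log\log n)$ constant-memory agents that may separate [8]. These lower bounds use indistinguishable vertices, whereas the agents of [1] know their coordinates.

When coordinates are known, memoryless local routing fails in three dimensions [9], and logarithmic memory suffices [10]. Bose et al. [11] bound the memory needed in plane subdivisions, including a logarithmic lower bound in the number of vertices. A vertex count does not by itself bound the size of a maze drawn with fixed clearance. Memory bounds for location-dependent rules are also known in directed networks [12, 13], where moves cannot be undone.

Our contribution is a two-sided answer for the translational, double-integrator case of [1], with a connected link graph, fixed clearance and small disturbances. For deterministic, time-invariant, sampled controllers with finite memory, the least number $A^\star$ of prior bits satisfies
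$$\lfloor r_W^3\,2^{-CB}\rfloor\le A^\star\le r_W^3\,2^{-cB}.$$
Thus a fixed team needs, in order of magnitude, as many bits as an occupancy map of the whole workspace. The requirement falls exponentially with memory, team size and the number of digits that the disturbance leaves intact. To our knowledge, no such trade-off was known.

The main step is a random maze of polynomial size that, with probability at least one half, blocks a given position-aware automaton in all of its states. Several ingredients are borrowed:

- Encoding deterministic motion by pairings of wires is the Euler-tour device of reversible simulation [16, 17].
- Recursive barriers appear in [6, 8].
- Noise is known to limit analog storage [18].
- Oblivious robots are known to be able to store a computation in their physical state [19].
- Navigation by universal exploration sequences follows [10, 14].

Section 2 collects the background and Section 3 formulates the problem. Section 4 presents the results and Section 5 concludes. The proofs are in the appendices.

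## 2. Notation and Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and $\mathcal B(o,\varrho)$ for the closed ball with center $o$ and radius $\varrho$. Logarithms have base two. The *grid* is the graph on $\mathbb Z^3$ that joins points at distance one. A *maze* is a finite subgraph of the grid.

**Definition 1** (*Automaton*). A $K$-state automaton assigns to each $z\in\mathbb Z^3$ and each set $E$ of grid edges at $z$ a partial map
$$f_{z,E}:\{1,\dots,K\}\to E\times\{1,\dots,K\}.$$
At a vertex $z$ with maze edges $E$, it applies $f_{z,E}$ to its state and crosses the resulting edge in the resulting state. It stops if the map is undefined. The dependence on $z$ is arbitrary.

In a 3-regular graph, let the edges at each vertex be labeled by $\mathbb Z_3$. A sequence $t_1,t_2,\dots$ in $\mathbb Z_3$ defines a walk: at step $k$, having entered by label $l$, leave by label $l+t_k$. We use two published results.

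**Property 1** (Reingold [14]; see also [10, Theorem 4]). An algorithm with workspace $O(\log n)$ outputs, given $n$, a sequence whose walk visits all vertices of every connected 3-regular graph with at most $n$ vertices, for every labeling and starting edge.

**Property 2** (Haxell [15]). Let the vertices of a graph of maximum degree at most $D\ge1$ be partitioned into classes of size at least $2D$. Then some independent set has one vertex in each class.

## 3. Problem Formulation

### 3.1 System Model

We choose units in which the agents' radius and the sampling period equal one. Agents $i=1,\dots,N$, with $N\ge2$, move in $\mathcal B(0,r_W)$ according to
$$\dot p_i=v_i,\qquad \dot v_i=u_i+w_i,\qquad \|u_i\|\le\bar u,\qquad \|w_i\|\le\bar w,\qquad v_i(0)=0. \tag{1}$$
The obstacles are finitely many balls. The links to be preserved form a graph $G$ on the agents.

We fix the input bound $\bar u>0$, a sensing range $d>2$, an obstacle-detection range $b>1$ and a margin $\varepsilon>0$. *Constants* depend only on these four numbers.

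**Definition 2** (*Clearance*). A configuration $p=(p_1,\dots,p_N)$ has clearance $g$ if:

1. $\|p_i-p_j\|\ge2+g$ for all $i\ne j$;
2. $\|p_i-p_j\|\le d-g$ for every link $ij$;
3. $\|p_i-o\|\ge1+\varrho+g$ for all $i$ and every obstacle $\mathcal B(o,\varrho)$;
4. $\|p_i\|\le r_W-1-g$ for all $i$.

It is *admissible* if it has some positive clearance.

**Assumption 1.** The graph $G$ is connected, and some configuration satisfies conditions 1 and 2 with $g=\varepsilon$.

**Definition 3** (*Controller*). Each agent has $m$ bits of rewritable memory, initially zero. All agents know the goal configuration $p^{\rm des}$ and a read-only *prior word* $\sigma\in\{0,1\}^A$. At each integer time, agent $i$ observes exactly:

- the index, position, velocity and memory of every agent at distance less than $d$, including itself;
- every obstacle that meets $\mathcal B(p_i,b)$.

In a *decentralized controller*, a fixed map for each agent takes these data to its new memory and its input signal for the next period. In a *centralized controller*, a single map has the data of all the agents. The maps may depend on $G,r_W,\bar w,m$ and the constants. They need not be continuous or computable.

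### 3.2 Objectives

An *instance* consists of the obstacles, $p(0)$ and $p^{\rm des}$. It is *feasible* if a continuous path of configurations with clearance $\varepsilon$ joins $p(0)$ to $p^{\rm des}$.

A controller with prior word $\sigma$ *solves* the instance if, for every disturbance, $p(t)$ is always admissible and
$$\limsup_{t\to\infty}\|p_i(t)-p_i^{\rm des}\|\le\varepsilon\qquad\text{for all }i.$$
The word $\sigma$ may be chosen with full knowledge of the instance. It can describe a map, a route or anything else. The case $A=0$ is that of unknown obstacles.

### 3.3 Problem Statement

**Problem 1.** Given $G,r_W,\bar w$ and $m$, find the least $A$, denoted $A^\star$, for which one decentralized controller solves every feasible instance with a suitable $\sigma\in\{0,1\}^A$.

## 4. Proposed Solution

The answer depends on the team through
$$B=N\bigl(m+\log(1/\bar w)\bigr). \tag{2}$$
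Sections 4.1 and 4.2 prepare the lower bound. Section 4.3 prepares the upper bound and states the theorem.

### 4.1 Barriers for Position-Aware Automata

Fix a $K$-state automaton. A *crossing* is a directed grid edge together with a state. Give each crossing $x$ two *wires* $x^+$ and $x^-$, so that every edge carries $4K$ wires.

At a vertex $z$ with edge set $E$, the map $f_{z,E}$ sends incoming crossings to outgoing ones. If an outgoing crossing $y$ has preimages $x_1,\dots,x_k$, listed in a fixed order, form the pairs
$$\{y^+,x_1^+\},\ \{x_1^-,x_2^+\},\ \dots,\ \{x_k^-,y^-\}. \tag{3}$$
For $k=0$ this means $\{y^+,y^-\}$. If an incoming crossing $x$ has no image, form $\{x^+,x^-\}$. Each wire on $E$ then lies in exactly one pair at $z$, and the pairing depends only on $(z,E)$.

**Definition 4** (*Cable and Rank*). A *cable* is a finite set of grid vertices together with a set of grid edges. Two of the edges, the *ports*, have one end in the vertex set, and the others have both. The ports must be connected through the cable. A maze that contains the cable has no other edges at its vertices.

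The pairs at the vertices of a cable link its wires into cycles and into paths ending on ports. A path whose ends lie on different ports is a *strand*. The number of strands is the *rank*.

**Lemma 1.** *If the automaton, in some state, can enter a cable by one port and next leave it by the other, then the cable has positive rank.*

*Proof.* See Appendix A. ∎

**Lemma 2.** *There is an absolute constant $c_0>0$ with the following property. For each $j\ge0$ and $n=100^j$, there is a random cable $\mathcal C_j$ with vertices in $[0,n]^2\times\{0,1\}$ and ports $\{(-1,0,0),(0,0,0)\}$ and $\{(n,0,0),(n+1,0,0)\}$, such that*
$$\mathbb E\operatorname{rank}\mathcal C_j\le4K(1+c_0)^{-j}$$
*for every $K$ and every $K$-state automaton. The same holds for every integer translate of $\mathcal C_j$.*

*Proof.* See Appendix B. ∎

The construction wires twelve cables of one level together at random. Whatever the automaton does, this removes a fixed fraction of the expected rank. No two locations are required to behave alike, which is why knowing the coordinates does not help.

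### 4.2 Reduction of the Closed Loop to an Automaton

The continuous state could store unlimited information, but three features of the problem prevent this. The disturbance can round the state at every sample. The input bound limits the speed in winding corridors. The links bound the relative positions and velocities.

**Lemma 3.** *Let Assumption 1 hold and let $0<\bar w\le1/2$. There are $\Lambda=C_0N$ and $K\le2^{C_1B}$, where $C_0,C_1$ are constants, with the following property. Fix distinct grid vertices $z^{\rm s},z^{\rm g}$. To each maze $\mathcal M\subset\mathcal B(0,r_W/\Lambda-1)$ connecting them, one can assign a feasible instance $I(\mathcal M)$ such that:*

1. *$p(0)$ and $p^{\rm des}$ do not depend on $\mathcal M$;*
2. *for every centralized controller and prior word, some $K$-state automaton walks from $z^{\rm s}$ to $z^{\rm g}$ in every $\mathcal M$ whose instance they solve.*

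*Proof.* See Appendix C. ∎

### 4.3 Decentralized Control Design

Set $\eta=\min\{\varepsilon/10,(b-1)/8,\bar u/18\}$. For $z\in(\mathbb Z^3)^N$ put $P_i(z)=p_i^{\rm des}+\eta z_i$. Let $\Gamma$ be the graph of all $z$ for which $P(z)$ has clearance $6\eta$. Two vertices are adjacent if they differ by a unit step of one agent.

The team will act as one Turing machine that walks on $\Gamma$. Its tape is kept in the agents' memories and velocities. The tape consists of $2N-1$ equal blocks, owned by the successive agents of a depth-first tour of a spanning tree of $G$ rooted at agent 1. The machine has two special instructions, neither of which moves the head:

- *Query.* The owner $i$ of the scanned cell returns a bit. This bit is a prescribed function of the cell index, the control state, $\sigma$ and $z_i$.
- *Step.* The owner changes $z_i$ by a specified unit vector if the result lies in $\Gamma$, and reports whether it did.

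**Lemma 4.** *Let Assumption 1 hold and fix such a machine. There is a constant $c_2>0$ such that, for all $\bar w$ below a constant, a decentralized controller runs the machine on at least $c_2B$ cells, from any prescribed initial tape. On every feasible instance, the initial vertex is connected to $0$ in $\Gamma$, and each agent stays within $2\eta$ of $P_i(z)$, where $z$ is the current vertex. In particular, the configuration is always admissible.*

*Proof.* See Appendix D. ∎

**Theorem 1.** *There are positive constants $c,C,w_0$, depending only on $\bar u,d,b,\varepsilon$, such that for all $N\ge2$, $m\ge0$, $r_W\ge1$, $0<\bar w\le w_0$ and all $G$ satisfying Assumption 1,*
$$\bigl\lfloor r_W^3\,2^{-CB}\bigr\rfloor\ \le\ A^\star\ \le\ r_W^3\,2^{-cB}. \tag{4}$$
*Moreover, suppose that the left-hand side $L$ is positive. Then there is a distribution on feasible instances, with fixed start and goal, under which every centralized controller with a fixed prior word succeeds with probability at most $2^{-L}$.*

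*Proof.* Appendix E obtains the lower bound and the last statement from Lemmas 1–3. Appendix F obtains the upper bound from Lemma 4. ∎

Since $A^\star$ is an integer, (4) has the following consequences.

**Corollary 1.** *Under the assumptions of Theorem 1:*

1. *Navigation with $A=0$ is impossible if $B\le(3/C)\log r_W$, and possible if $B>(3/c)\log r_W$.*
2. *With $A=m=0$, it is impossible if $\bar w\ge r_W^{-3/(CN)}$, and possible if $\bar w<r_W^{-3/(cN)}$.*
3. *For fixed $N$, $m$ and $\bar w$, we have $A^\star=\Theta(r_W^3)$ as $r_W\to\infty$.*

**Remark 1.** The round-robin exchange of [1], carried out in a fixed order within each period, is a special case of a centralized controller. Predictions retained between samples count toward $m$ when they are stored with finite precision, as in the bandwidth estimate of [1]. So for a given team, memory and disturbance level, no choice of costs, terminal sets or constraint tightening solves all feasible instances with unknown obstacles in large workspaces.

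**Remark 2.** For fixed $m$ and $\bar w\le w_0$, navigation with $A=0$ needs $\Theta(\log r_W)$ linked agents. In the graph model of [8], where agents may separate, a doubly logarithmic number suffices.

**Remark 3.** The lower bound does not cover randomized controllers or an external clock. Its obstacles are disjoint but too close together for an agent to pass between them, which [1] allows. Attitude dynamics are not modeled. Finally, $c$ and $C$ are far apart and the controller of Appendix F is slow, so (4) describes scaling and is not a design rule.

## 5. Conclusions

For linked double integrators under deterministic, time-invariant sampled control with finite memory, the prior route assumed in [1] can be compressed by a factor $2^{\Theta(B)}$ relative to the workspace volume, and no further. It can be dropped altogether once $B$ reaches order $\log r_W$. The constant in the exponent remains undetermined. The planar case is also left open, because the corridors in Lemma 2 pass over one another.

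## Appendix A. Proof of Lemma 1

Suppose that the automaton enters by the crossing $x$ and leaves by the crossing $y$ on the other port. The crossings whose forward orbits inside the cable end at $y$ form a finite tree rooted at $y$. Those that enter through a port, including $x$, are leaves. For each such leaf $x'$, add an artificial pair $\{x'^+,x'^-\}$.

By (3) and induction on height, the wires of the subtree rooted at any crossing $t$ form a single path from $t^+$ to $t^-$. For $t=y$, this path contains $x^+$, so it meets both ports.

Deleting the artificial pairs cuts it into paths of the cable with ends on ports. Each deleted pair lies on a single port. Hence one of the pieces has its ends on different ports. ∎

## Appendix B. Proof of Lemma 2

**Construction.** The cable $\mathcal C_0$ is a single edge with its two ports. Given $\mathcal C_j$, put $n=100^j$, and for $a=0,\dots,13$ put
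$$y_a=a(n+2),\qquad t_a=(n+3,y_a,0).$$

For $a=1,\dots,12$, take an independent copy of $\mathcal C_j$ translated by $(2,y_a,0)$, and call it *leg* $a$. Its *inner* port ends at $(1,y_a,0)$ and its *outer* port ends at $t_a$. Split the legs into four consecutive triples. Join the inner ends of each triple by a straight segment, forming a *tripod*. The legs of a tripod $\mathsf T$ are written $\mathsf T_i$, $i\in\mathbb Z_3$.

Join the origin to $t_0$ by a straight segment. Join $t_{13}$ to $(100n,0,0)$ by way of $(n+3,y_{13}+1,0)$ and $(100n,y_{13}+1,0)$.

Number the pairs $\{a,a'\}\subset\{0,\dots,13\}$ by $k=1,\dots,91$. The *corridor* of the $k$th pair is the path
$$t_a\to t_a+(k,0,0)\to t_a+(k,0,1)\to t_{a'}+(k,0,1)\to t_{a'}+(k,0,0)\to t_{a'}.$$
Corridors of disjoint pairs are vertex-disjoint. A corridor meets the rest of the construction only at its ends.

A *pattern* $\Pi$ consists of an input leg, a different output leg, and some disjoint pairs of the remaining legs. Each pair must involve two tripods. The pairs must connect the input tripod to the output tripod, if these differ.

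To realize $\Pi$, add the corridors of its pairs, the corridor from $t_0$ to the input leg, and the corridor from the output leg to $t_{13}$. Unused legs are dead ends. With the two new ports, this gives a cable $\mathcal C^\Pi$ in $[0,100n]^2\times\{0,1\}$.

Let $M$ be the number of patterns, an absolute constant. Define $\mathcal C_{j+1}=\mathcal C^\Pi$, where $\Pi$ is uniform and independent of the legs.

**Wasted strands.** Fix the twelve legs. Let $X_a$ be the set of strands of leg $a$, and let $X$ be the union of these sets.

A leg is a *bridge* of $\Pi$ if every path between the ports of $\mathcal C^\Pi$ runs through it. The input leg is always a bridge. On a bridge $a$, call the direction toward the output *forward*. A strand $x\in X_a$ is *wasted* at $(\Pi,a)$ if its forward continuation in $\mathcal C^\Pi$ later runs backward through a member of $X_a$. Let $W(\Pi,a)$ count these strands.

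Follow a strand of $\mathcal C^\Pi$ from input to output. The last member of $X_a$ that it uses is traversed forward and is not wasted. Distinct strands are disjoint, so
$$\operatorname{rank}\mathcal C^\Pi\le|X_a|-W(\Pi,a). \tag{5}$$

**Statement 1.** *Summing over all patterns and their bridges, $\sum W(\Pi,a)\ge10^{-26}|X|$.*

We first show that this proves the lemma. Suppose that $\mathbb E|X_a|\le\rho$ for every $a$, and let $\rho'=\mathbb E\operatorname{rank}\mathcal C_{j+1}$. Average (5) over the at most twelve bridges of each pattern, then over the patterns, and take expectations. With $c_0=10^{-26}/(12M)$ this gives
$$\rho'\le\rho-c_0\,\mathbb E|X|\le\rho-c_0\rho'.$$
Thus $\rho'\le\rho/(1+c_0)$. The argument applies to every translate, and $\operatorname{rank}\mathcal C_0\le4K$. The lemma follows by induction.

**Proof of Statement 1.** Follow $x\in X$ inward and continue along the wires. The continuation may enter legs and come back by the same port. By finiteness, it eventually runs outward through another strand $\mu x$ of the same tripod. This defines an involution $\mu$ on $X$.

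In the same way, for legs $a,a'$ of different tripods, following strands outward with the corridor of $\{a,a'\}$ in place defines an involution $\pi_{aa'}$ on $X_a\cup X_{a'}$. These involutions do not depend on the rest of the pattern.

Together they define a graph on $X$ of degree at most $10$. Its balls of radius $25$ have fewer than $10^{26}$ elements. It therefore suffices to show that every $x_0\in X$ is within distance $25$ of a strand that is wasted for some pattern and bridge.

Suppose that $x_0$ is not. Steps 1–3 below are applied only to strands $x_0,\dots,x_8$ within distance $16$ of $x_0$, and they involve only strands within a further distance $6$. None of these is wasted.

*Step 1: the involutions change the leg.* If $x,\mu x\in X_a$, then $x$ is wasted for the pattern with input $a$, output in the same tripod, and no pairs.

If $x,\pi_{aa'}x\in X_a$, take the pattern with the single pair $\{a,a'\}$, input in the tripod of $a$ and output in the tripod of $a'$. Then $a$ is a bridge whose forward direction is outward, and $x$ is wasted. So neither case occurs.

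For $x\in X_a$ and a leg $a'$ of another tripod, write
$$x\cdot a'=\mu\,\pi_{aa'}x.$$
This describes leaving along $x$, entering leg $a'$, and leaving that tripod along $x\cdot a'$. By what was just shown, $x\cdot\mathsf T_i$ lies on leg $\mathsf T_{i+\tau}$ for a *turn* $\tau=\tau(x,\mathsf T_i)\in\{-1,1\}$.

*Step 2: the turn does not depend on the entry leg.* Let $y=\mu x$, or let $y=(\mu x)\cdot a'$ for some leg $a'$. Let $\mathsf T$ be a tripod containing neither $x$ nor $y$.

Pair the leg of $x$ with $\mathsf T_i$ and the leg of $y$ with $\mathsf T_{i+1}$. In the second case, also pair the leg of $\mu x$ with $a'$. Take $\mathsf T_{i+2}$ as input and the unused leg of the tripod of $x$ as output. This is a pattern, and in it $x\cdot\mathsf T_i$, followed inward, leads to $y\cdot\mathsf T_{i+1}$ followed outward.

If $\tau(x,\mathsf T_i)=-1$ and $\tau(y,\mathsf T_{i+1})=1$, both of these strands lie on the input leg and are wasted. Hence $\tau(x,\mathsf T_i)\ge\tau(y,\mathsf T_{i+1})$. Exchanging the two attachments gives $\tau(y,\mathsf T_i)\ge\tau(x,\mathsf T_{i+1})$. Therefore
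$$\tau(x,\mathsf T_0)\ge\tau(y,\mathsf T_1)\ge\tau(x,\mathsf T_2)\ge\tau(y,\mathsf T_0)\ge\tau(x,\mathsf T_1)\ge\tau(y,\mathsf T_2)\ge\tau(x,\mathsf T_0),$$
and all six turns are equal.

We may thus write $\tau_{\mathsf T}(x)$ for the turn. Using the first case for $x$ and the second for $\mu x$, we obtain, for $x$ and $a'$ outside $\mathsf T$,
$$\tau_{\mathsf T}(\mu x)=\tau_{\mathsf T}(x),\qquad \tau_{\mathsf T}(x\cdot a')=\tau_{\mathsf T}(x). \tag{6}$$

*Step 3: passing through a tripod reverses its turn.* Let $y=x\cdot\mathsf T_i$ lie on leg $\mathsf T_l$, and let $x'=y\cdot a'$. Since the maps are involutions, $(\mu x')\cdot\mathsf T_l=\mu y$, which lies on $\mathsf T_i$. This turn undoes the turn from $i$ to $l$, so
$$\tau_{\mathsf T}(x')=\tau_{\mathsf T}(\mu x')=-\tau_{\mathsf T}(x). \tag{7}$$
By (6) and (7), in a sequence $x_k=x_{k-1}\cdot a_k$, $k\le8$, successive visits to the same tripod make opposite turns.

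*Step 4: alternating turns force a wasted strand.* Let $\mathsf S$ be the tripod of $x_0$, and let $\mathsf P,\mathsf Q,\mathsf R$ be the others. Choose the entry legs as in the table. Here $\alpha,\beta,\gamma,\delta$ are the turns that occur at $k=1,2,3,6$. The remaining turns are forced by Step 3.

| $k$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|
| entry leg $a_k$ | $\mathsf P_0$ | $\mathsf Q_0$ | $\mathsf R_0$ | $\mathsf P_{-\alpha}$ | $\mathsf Q_0$ | $\mathsf S_0$ | $\mathsf R_{-\gamma}$ | $\mathsf P_{-\alpha}$ |
| turn | $\alpha$ | $\beta$ | $\gamma$ | $-\alpha$ | $-\beta$ | $\delta$ | $-\gamma$ | $\alpha$ |
| leg of $x_k$ | $\mathsf P_\alpha$ | $\mathsf Q_\beta$ | $\mathsf R_\gamma$ | $\mathsf P_\alpha$ | $\mathsf Q_{-\beta}$ | $\mathsf S_\delta$ | $\mathsf R_\gamma$ | $\mathsf P_0$ |

From $x_1$ to $x_8$, only the five disjoint pairs
$$\{\mathsf P_\alpha,\mathsf Q_0\},\ \{\mathsf Q_\beta,\mathsf R_0\},\ \{\mathsf R_\gamma,\mathsf P_{-\alpha}\},\ \{\mathsf Q_{-\beta},\mathsf S_0\},\ \{\mathsf S_\delta,\mathsf R_{-\gamma}\}$$
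are used. With input $\mathsf P_0$ and output $\mathsf S_{-\delta}$, they form a pattern. In it, the strand $\mu x_1$ enters along $\mathsf P_0$ and returns along $x_8$ on the same leg. So $\mu x_1$ is wasted, a contradiction. ∎

## Appendix C. Proof of Lemma 3

**Winding corridors.** Replace each grid edge $\{z,z+e\}$, where $e$ is a standard basis vector, by the two-segment *arc* through $z+e/2+(1,1,1)/10$. The *cell* of $z$ is the half-open unit cube centered at $z$. An arc has distance at least $0.4$ from every cell other than those of its two ends.

The union of all arcs is closed and periodic, and it contains no line. Indeed, its segments have six pairwise nonparallel directions, and those of any one direction are separated by positive gaps.

Consequently, for some absolute $\kappa\in(0,0.1)$, the $2\kappa$-neighborhood of this union contains no segment of length $1/\kappa$. Otherwise, translating the midpoints of such segments into one cell and letting $\kappa\to0$ would produce a line in the union.

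Scale arcs and cells by $\Lambda=C_0N$. Take $C_0$ large enough that $\kappa\Lambda\ge Nd+b+\varepsilon+3$.

**The instance.** Consider the balls of radius $1/10$ that have integer centers and lie in the workspace. Such a ball is an obstacle if its center is farther than $\kappa\Lambda-1$ from the scaled arcs of $\mathcal M$. Every point is within $\sqrt3/2$ of an integer point. Hence in an admissible configuration, each $p_i$ is within $\kappa\Lambda$ of these arcs.

Let $p(0)$ and $p^{\rm des}$ be the translates of the configuration in Assumption 1 that put agent 1 at $\Lambda z^{\rm s}$ and $\Lambda z^{\rm g}$. All agents are within $(N-1)d$ of agent 1. Translating the team along the arcs of a connecting path keeps clearance $\varepsilon$, so the instance is feasible.

**Velocity bounds.** Consider a run that is always admissible. All accelerations are at most $\bar a=\bar u+1$. Put $T=\sqrt{2\kappa\Lambda/\bar a}$. For $t\le T$ we have $\|v_1(t)\|\le\bar aT$.

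For $t>T$, the segment $p_1(t)-sv_1(t)$, $0\le s\le T$, stays within $\kappa\Lambda$ of the trajectory. It therefore stays within $2\kappa\Lambda$ of the arcs, which gives $T\|v_1(t)\|\le\Lambda/\kappa$.

In both cases $\|v_1\|=O(\sqrt\Lambda)$. Enlarging $C_0$, we obtain $\|v_1\|\le\kappa\Lambda$ at all times.

For a link $ij$, Taylor's formula for $p_i-p_j$ over the preceding period gives $\|v_i-v_j\|\le2d+\bar a$ at each positive sampling time. At time zero all velocities vanish.

**A rounding disturbance.** Fix polynomials $\varphi,\psi$ whose values and first two derivatives vanish at $0$ and equal $(1,0,0)$ and $(0,1,0)$, respectively, at $1$. Put
$$\theta=\bar w\big/\max_{[0,1]}(|\ddot\varphi|+|\ddot\psi|).$$

Once the inputs for a period are chosen, the disturbance $w_i=\ddot\varphi\,\xi_i+\ddot\psi\,\zeta_i$ shifts the final position by $\xi_i$ and the final velocity by $\zeta_i$. Choose these shifts by a fixed rule that rounds $(p-p(0),v)$ to the nearest point of $(\theta\mathbb Z)^{6N}$. Their norms are at most $\theta$, so $\|w_i\|\le\bar w$. The resulting disturbance is continuous in time.

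**Counting states.** Call a team state, including the memories, *regular* if it lies on this lattice, $\|v_1\|\le\kappa\Lambda$, and every link satisfies
$$\|p_i-p_j\|\le d,\qquad \|v_i-v_j\|\le2d+\bar a.$$
Counting along a spanning tree, the number of regular states with $p_1$ in a given cell is at most
$$2^{Nm}\Bigl(\frac\Lambda\theta+1\Bigr)^6\Bigl(\frac{4d+2\bar a}\theta+1\Bigr)^{6(N-1)}\le2^{C_1B}.$$
Let $K=\lfloor2^{C_1B}\rfloor$, and number the regular states in each cell.

**The automaton.** Suppose that a regular state has $p_1$ in the cell of $z$. Any obstacle that the team could detect has its center within $\kappa\Lambda$ of $p_1$. Its presence depends only on arcs within $2\kappa\Lambda<0.4\Lambda$ of $p_1$, and hence only on the set $E$ of maze edges at $z$. So under the rounding disturbance, the next state is determined by the present state, $z$ and $E$.

To define $f_{z,E}$, iterate this update until $p_1$ lies in another cell. If all the states met are regular and an edge of $E$ leads to the new cell, return that edge and the new state's number. In all other cases, leave $f_{z,E}$ undefined. This definition does not depend on $\mathcal M$.

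Suppose that the controller solves $I(\mathcal M)$. Under the rounding disturbance, all sampled states are then regular. Two consecutive samples of $p_1$ lie within $2\kappa\Lambda$ of a single arc of $\mathcal M$, so their cells are equal or joined by a maze edge. The automaton therefore reproduces the sequence of cells. This sequence reaches $z^{\rm g}$, since $p_1$ eventually comes within $\varepsilon+1$ of $\Lambda z^{\rm g}$. ∎

## Appendix D. Proof of Lemma 4

**The initial vertex.** At each sample, define $z_i$ by rounding $(p_i-p_i^{\rm des})/\eta$, with a fixed rule for ties.

Take a path of clearance $\varepsilon$ from $p(0)$ to $p^{\rm des}$. Sample it so that each coordinate changes by less than $\eta/2$ between samples. Round the samples, and pass from each rounding to the next one coordinate at a time.

In every configuration so obtained, all agents are within $\sqrt3\eta$ of their positions in one sample. The clearance is thus at least $\varepsilon-4\eta\ge6\eta$. So the initial vertex is connected to $0$ in $\Gamma$.

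**Registers.** Put $s=\lfloor\frac12\log(1/\bar w)\rfloor$. Encode an integer $0\le k<2^s$ by the velocity $(3\bar wk,0,0)$. For small $\bar w$, its norm is at most $3\sqrt{\bar w}\le\eta/2$.

In each period, agent $i$ selects its next lattice point $P_i(z')$ and a code velocity $\nu_i$. Starting from the measured $(p_i,v_i)$, it applies the cubic interpolation input
$$u_i(t)=(6-12t)\bigl(P_i(z')-p_i\bigr)+(6t-4)v_i+(6t-2)\nu_i,\qquad0\le t<1.$$
The period ends within $\bar w/2$ of $P_i(z')$, with velocity within $\bar w$ of $\nu_i$. Hence every agent that observes $i$ decodes $z_i'$ and $k$ exactly.

Together with its memory, each agent thus has a register of $m+s\ge B/(3N)$ bits. The register is initially zero and can be read by the agent's neighbors.

**Safety.** By induction, $\|p_i-P_i(z)\|\le\eta$ and $\|v_i\|\le\eta$ at each sample. It follows that $\|u_i\|\le18\eta\le\bar u$.

The nominal position is a convex combination of $p_i$ and $P_i(z')$, plus multiples of $v_i$ and $\nu_i$ with coefficients of modulus at most $4/27$. The true position is therefore within
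$$\eta+\tfrac29\eta+\tfrac12\bar w<2\eta$$
of $P_i(z)$. Since $P(z)$ has clearance $6\eta$, the configuration is admissible. In particular, linked agents always observe each other.

**The machine.** By Assumption 1 and a volume count, each agent has at most $(d+1)^3-1$ links. It therefore owns at most $(d+1)^3$ blocks.

A cell stores a tape symbol and, if the head is there, the control state. This takes a constant number of bits. For small $\bar w$, the registers thus hold a tape of at least $c_2B$ cells. Each register stores the bitwise difference from its prescribed initial content, so the all-zero registers represent the initial tape.

In an ordinary instruction, the new content of a cell depends on that cell and the two adjacent cells. These belong to the same agent or to linked agents. A query is answered by the owner alone.

To test a step, the owner needs the lattice points of its linked agents. It also needs the agents whose lattice points are within $2+6\eta$ of its proposed point, and the obstacles within $1+6\eta$ of that point. These are within $2+9\eta<d$ and $1+8\eta\le b$, respectively, of its actual position. Here we used $d\ge2+2\varepsilon$, which follows from Assumption 1. All the required data are therefore observed. ∎

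## Appendix E. Necessity Analysis

Take $\Lambda$ and $K$ from Lemma 3. Let $j$ be the least integer with $4K(1+c_0)^{-j}\le1/2$, and put $n=100^j$. Since $B\ge N$, there is a constant $C$ with $(16\Lambda n)^3\le2^{CB}$.

Put $q=\lfloor r_W/(8\Lambda n)\rfloor$. If $q=0$, the left-hand side $L$ of (4) is zero and there is nothing to prove. Otherwise
$$q^3\ge\bigl(r_W/(16\Lambda n)\bigr)^3\ge L.$$

Place $q^3$ independent copies of $\mathcal C_j$ at the points of $(n+3)\{0,\dots,q-1\}^3$. Join consecutive copies in each row parallel to the first axis. Then join the rows at alternating ends, following a Hamiltonian path of the $q\times q$ array of rows.

The result is a random maze $\mathcal M$ in which all the copies lie in series between two fixed vertices $z^{\rm s}$ and $z^{\rm g}$. It is contained in
$$[-1,q(n+3)]^3\subset\mathcal B(0,7qn)\subset\mathcal B(0,r_W/\Lambda-1).$$
So every outcome gives a feasible instance $I(\mathcal M)$.

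Fix a centralized controller and a prior word, and take the automaton of Lemma 3. If the instance is solved, this automaton crosses every copy. By Lemma 1, all $q^3$ ranks are then positive.

The ranks are independent, since each depends only on its own copy. By Lemma 2 and Markov's inequality, each is positive with probability at most $1/2$. The success probability is thus at most $2^{-q^3}\le2^{-L}$.

If every instance is solved with one of $2^A$ words, then $2^A2^{-L}\ge1$. Hence $A\ge L$. ∎

## Appendix F. Sufficiency Analysis

Put $H=\lceil2d/\eta+1\rceil^{3(N-1)}$. Counting along a spanning tree, at most $H$ vertices of $\Gamma$ have a given agent at a given point. In particular,
$$|\Gamma|\le(2r_W/\eta+1)^3H.$$
Let $\ell\ge2NH$ be an integer, to be chosen below.

**A search routine.** Consider an induced subgraph of $\Gamma$ with $O(\ell^3H)$ vertices, and suppose that the machine can refuse the steps that would leave it.

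Replace each vertex by a cycle with one node for each of the $6N$ possible steps. Join the node of an allowed step to the node of the reverse step at the new vertex. Join the node of a forbidden step to the degree-two vertex of a private copy of $K_4$ with one subdivided edge. The resulting graph is 3-regular and has $O(N\ell^3H)$ vertices.

The machine can walk on this graph. It stores its place in the current cycle or gadget, and it attempts a physical step whenever the walk leaves a cycle. By Property 1, it visits the whole component of its starting vertex using $O(N+\log\ell)$ cells.

The initial tape holds the numerical parameters, the block boundaries, and the spanning tree as a string of parentheses. From these the machine can locate a block owned by any given agent.

**The case $r_W\le\ell$.** The machine searches $\Gamma$ itself. At the start and after each step, it asks every agent whether $z_i=0$, and it halts if all say yes. By Lemma 4 this eventually happens. No prior word is needed, so $A^\star=0$.

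**The case $r_W>\ell$: waypoints.** Take a simple path in $\Gamma$ from the initial vertex to $0$. Split it into $J\le|\Gamma|/\ell$ segments of $\ell$ consecutive vertices, followed by a remainder of fewer than $\ell$ vertices.

Say that two vertices *conflict* if some agent has the same position in both. Each vertex conflicts with at most $NH$ others. By Property 2, there are pairwise nonconflicting vertices $z^1,\dots,z^J$, one in each segment.

Let $z^0$ be the initial vertex and let $z^{J+1}=0$. Consecutive waypoints are at most $2\ell$ steps apart along the path.

**The prior word.** Define the injective linear map
$$Y(z)=\bigl(z_1,\ (z_i-z_{\operatorname{parent}(i)})_{i\ge2}\bigr).$$
For $k=0,\dots,J$, record $k$ consists of $Y(z^{k+1}-z^k)$ and a bit saying whether $k=J$. The first component has entries of modulus at most $2\ell$, and the others at most $2d/\eta$. So a record has a fixed length of $O(N+\log\ell)$ bits.

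Let $\sigma$ list the records, padded to the length required by the largest possible $J$. Since $z^{J+1}=0$, the word $\sigma$ determines all the waypoints.

**Following the waypoints.** At a waypoint $z^k$ with $1\le k\le J$, every agent can determine $k$ from $\sigma$ and its own position, because there are no conflicts. The case $k=0$ is indicated by the control state. Thus the machine can copy record $k$ to its tape: the owner of cell $t$ supplies bit $t$ in answer to a query. The index $k$ is never stored.

The machine now holds $\Delta=Y(z^{k+1}-z)$ and updates it after every successful step. It runs the search routine on the subgraph where $\|z_1-z_1^{k+1}\|_\infty\le2\ell$, a condition that it reads from $\Delta$.

This subgraph has at most $(4\ell+1)^3H$ vertices and contains the path from $z^k$ to $z^{k+1}$. Hence the search reaches $\Delta=0$. The machine then loads the next record, or halts if $k=J$.

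In both cases the machine halts at $z=0$. From then on, each agent stays within $2\eta\le\varepsilon$ of its goal.

**Choice of constants.** One fixed machine performs these procedures in at most $C_2(N+\log\ell)$ cells. Take $c_2$ from Lemma 4 for this machine, and set
$$c_1=\frac{c_2}{2C_2},\qquad \ell=2^{\lfloor c_1B\rfloor}.$$
We have $H=2^{O(N)}$ and $B\ge N\log(1/w_0)$. Hence a sufficiently small constant $w_0$ ensures both $\ell\ge2NH$ and $C_2(N+\log\ell)\le c_2B$.

In the case $r_W>\ell$, the prior word has length
$$A=O\Bigl((N+\log\ell)\bigl(r_W^3H/\ell+1\bigr)\Bigr)\le C_3\,BH\,r_W^3\,2^{-c_1B}$$
for a constant $C_3$. Decreasing $w_0$ once more gives $C_3BH\le2^{c_1B/2}$. This proves the upper bound in (4) with $c=c_1/2$. ∎
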